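# A short proof of the uniform central limit theorem for sieved maximum likelihood estimators on the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a density on the unit circle be estimated by maximum likelihood over a trigonometric sieve in a Sobolev ball of order $t>1/2$, subject to a positive lower bound. Suppose the true density satisfies both constraints strictly. We give a short proof of Nickl's bounds on the distance between this estimator and the empirical measure, over Sobolev balls of order $s>1/2$, and of the resulting uniform central limit theorem for sieves that grow fast enough. The proof uses the first-order condition for a maximum and one variance computation. It also removes an arbitrarily small loss from the exponent of the rate.

*Keywords and phrases:* density estimation, plug-in property, sieved maximum likelihood estimator, uniform central limit theorem.

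*AMS subject classifications:* Primary 60F17; secondary 62G07, 46E35.

## 1. Introduction

Consider an i.i.d. sample from a law $\mathbb P$ with density $p_0$, and let $\mathbb P_n$ be its empirical measure. A density estimator $\hat p_n$ gives a second estimator of $\mathbb P$, namely the measure $\hat{\mathbb P}_n$ with density $\hat p_n$. If

$$
\sup_{f\in\mathcal F}\bigl|\hat{\mathbb P}_nf-\mathbb P_nf\bigr|=o_{\mathbb P}(n^{-1/2}) \tag{1}
$$

for a Donsker class $\mathcal F$, then $\hat{\mathbb P}_n$ inherits the *uniform central limit theorem* (UCLT) of $\mathbb P_n$. An estimator that achieves this while converging to $p_0$ at the optimal rate has the 'plug-in property' of Bickel and Ritov [1].

Nickl [6] proved (1) for the maximum likelihood estimator (MLE) over a Sobolev ball when $p_0$ is an interior point of the model. Gach and Pötscher [2] extended that theorem, Söhl [10] applied its method to the Grenander estimator, and a textbook account is in Section 7.2 of Giné and Nickl [4]. The *sieved* MLE on the circle is the subject of Theorem 2 in Nickl [7].

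The proof in [7] has three stages. It obtains a rate of convergence from bracketing entropy and a general theorem on sieves. It then expands the score around $p_0$ and controls the second derivative of the likelihood uniformly. Finally, an approximation argument passes from the smoothness of the model to that of $\mathcal F$. The other proofs for the Sobolev MLE that we know of also rely on an entropy-based rate theorem and on this expansion.

In this article we prove Theorem 2 of [7], under its original assumptions, with neither ingredient. The argument rests on two observations.

* The derivative of the log-likelihood at $\hat p_n$ in the direction $(f-\hat{\mathbb P}_nf)\hat p_n$ is *exactly* $(\mathbb P_n-\hat{\mathbb P}_n)f$. No expansion is therefore needed.
* A single inequality, (14) below, bounds both this derivative along the sieve and the $L^2$-error of $\hat p_n$. No separate rate theorem is therefore needed.

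One Fourier truncation of the direction then handles the sieve and all orders of smoothness together. The resulting bound holds sample by sample, and randomness enters it through one explicit variable with bounded second moment.

The individual devices have precedents. Bounding the score by perturbing an interior point is the idea of Nickl [6]; see also Lemma 1 in [10]. Evaluating the efficient score at the estimator to obtain an exact identity goes back at least to van der Laan [12]. Convexity inequalities for the MLE are used by van de Geer [11] and Patilea [8]. The weighted Cauchy–Schwarz argument in Lemma 2 is familiar from work on penalized likelihood, such as Silverman [9] and Gu and Qiu [5]. Our contribution is to combine them into a short proof. The only limit theorem we quote is the central limit theorem in Hilbert space.

## 2. Notation and Definitions

Let $\lambda$ be the uniform probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Put $e_j(x)=e^{ijx}$, $Ff(j)=\int fe_{-j}\,d\lambda$ and $\langle j\rangle=(1+j^2)^{1/2}$. For $r\ge0$, the Sobolev space $W^r$ consists of the real functions $f\in L^2(\lambda)$ with

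$$
\|f\|_r^2=\sum_{j\in\mathbb Z}\langle j\rangle^{2r}|Ff(j)|^2<\infty .
$$

**Thus $\|\cdot\|_0$ is the $L^2$-norm.** For $r>1/2$ we take continuous versions, and the Cauchy–Schwarz inequality gives

$$
\|f\|_\infty\le\sum_j|Ff(j)|\le C_r\|f\|_r . \tag{2}
$$

For real $M\ge1$ let $\pi_Mf=\sum_{|j|\le M}Ff(j)e_j$, and let $\pi_\infty$ be the identity. The map $\pi_M$ preserves integrals, and both $\pi_M$ and $I-\pi_M$ are contractions of every $W^r$. Directly from the definitions,

$$
\|f-\pi_Mf\|_0\le M^{-r}\|f\|_r,\qquad \|\pi_Mf\|_t\le(2M)^{t-r}\|f\|_r\qquad(0\le r\le t). \tag{3}
$$

For fixed $f\in W^r$, the first estimate applied to $f-\pi_Mf$ gives $\|f-\pi_Mf\|_0=o(M^{-r})$ as $M\to\infty$.

Throughout, $X_1,\dots,X_n$ are i.i.d. with law $d\mathbb P=p_0\,d\lambda$. We write $\mu f=\int f\,d\mu$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$, and set

$$
\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \nu_n=\mathbb P_n-\mathbb P .
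$$

Since $|e_j|=1$, independence gives

$$
\mathbb E|\nu_ne_j|^2\le 1/n\qquad(j\in\mathbb Z). \tag{4}
$$

Convergence in law in $\ell^\infty(\mathcal F)$ is denoted by $\rightsquigarrow$, and $\mathbb G$ is the $\mathbb P$-Brownian bridge. Outer probability is used wherever measurability is in doubt. It is classical (cf. Giné [3]) that

$$
\sqrt n\,\nu_n\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal F)\text{ whenever }\mathcal F\text{ is bounded in }W^s,\ s>1/2. \tag{5}
$$

Indeed, normalized sums of centred i.i.d. square-integrable variables in a separable Hilbert space converge in law to the centred Gaussian variable with the same covariance ([13], Section 1.8). By (2), this applies to $\delta_{X_i}-\mathbb P$ in the dual of $W^s$. Restriction to $\mathcal F$ is a bounded linear map from that dual into $\ell^\infty(\mathcal F)$, and (5) follows.

## 3. Main Results

Let $H=H(n)$ be a sequence of positive integers tending to infinity. In Section 3.2 we also allow $H(n)=\infty$ for all $n$, in which case terms containing a negative power of $H$ are zero. For $p_0\in W^t$, the approximation error

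$$
b_n=\|p_0-\pi_Hp_0\|_0
$$

is non-random and satisfies $b_n=o(H^{-t})$.

### 3.1. Trigonometric Series Estimator

The series estimator is the signed measure $\mathbb P_n^{TSE}$ with density $\sum_{|j|\le H}(\mathbb P_ne_{-j})e_j$. It serves as a benchmark for the MLE. The next result is Theorem 1 of [7], and its proof is essentially the one given there.

**Theorem 1.** *Let $p_0\in W^t$ with $t\ge0$, and let $\mathcal F$ be a non-empty bounded subset of $W^s$ with $s>1/2$. Then*

$$
\mathbb E\sqrt n\,\|\mathbb P_n^{TSE}-\mathbb P_n\|_{\mathcal F}=O(H^{1/2-s})+o(\sqrt n\,H^{-t-s}).
$$

*If $H^{-t-s}=O(n^{-1/2})$, then $\sqrt n(\mathbb P_n^{TSE}-\mathbb P)\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$.*

*Proof.* With $v=f-\pi_Hf$ we have

$$
(\mathbb P_n-\mathbb P_n^{TSE})f=\mathbb P_nv=\nu_nv+\int(p_0-\pi_Hp_0)v\,d\lambda .
$$

By Cauchy–Schwarz and (3), the modulus of this expression is at most

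$$
\|f\|_s\Bigl[\Bigl(\sum_{|j|>H}\langle j\rangle^{-2s}|\nu_ne_j|^2\Bigr)^{1/2}+b_nH^{-s}\Bigr].
$$

Now apply (4) and (5). ∎

### 3.2. Sieved Maximum Likelihood Estimator

Fix $t>1/2$ and $0<\zeta\le1\le D<\infty$. The model and the sieve are

$$
\mathcal P=\Bigl\{p\in W^t:\ p\ge\zeta,\ \int p\,d\lambda=1,\ \|p\|_t\le D\Bigr\},\qquad
\mathcal P_H=\mathcal P\cap V_H,
$$

where $V_H=\pi_HW^t$. A sieved MLE is any maximizer $\hat p_n$ of $p\mapsto\mathbb P_n\log p$ over $\mathcal P_H$, and $d\hat{\mathbb P}_n=\hat p_n\,d\lambda$. The case $H=\infty$ is the unsieved MLE.

A maximizer exists. The set $\mathcal P_H$ contains the constant $1$ and is closed, bounded and convex in $W^t$, hence weakly compact. The log-likelihood is weakly continuous on it by (2).

Our assumption is the same as in [7].

**Condition 1.** *The density $p_0$ belongs to $\mathcal P$, with $\min p_0>\zeta$ and $\|p_0\|_t<D$.*

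Write

$$
N=n^{1/(2t+1)},\qquad M=\min(H,N),\qquad\sigma=\min(s,t).
$$

**Theorem 2.** *Assume Condition 1, and let $\mathcal F$ be a non-empty bounded subset of $W^s$ with $s>1/2$. There are constants $C,n_0$ and random variables $Y_n\ge1$ with $\sup_n\mathbb EY_n^2<\infty$ such that, for all $n\ge n_0$, every sample and every maximizer $\hat p_n$,*

$$
\|\hat p_n-p_0\|_0\le C\bigl(Y_n\sqrt{M/n}+b_n\bigr) \tag{6}
$$

*and*

$$
\Delta_n:=\sqrt n\,\|\hat{\mathbb P}_n-\mathbb P_n\|_{\mathcal F}\le C\bigl(Y_n^2M^{1/2-\sigma}+\sqrt n\,b_nH^{-\sigma}\bigr). \tag{7}
$$

*If $\Delta_n=o_{\mathbb P}(1)$, and in particular if $H^{-t-\sigma}=O(n^{-1/2})$, then*

$$
\sqrt n(\hat{\mathbb P}_n-\mathbb P)\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal F).
$$

The proof is in Section 4. For $s\le t$ and $H\le N$, inequality (7) gives the MLE the same bound as the series estimator in Theorem 1. We next deduce the bounds in the form given in [7].

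**Corollary 1.** *Under the assumptions of Theorem 2, let $K=K(n)\le H$ be any sequence of positive integers, and let $1/2<k<\min(s,t)$. If $s<t$, then*

$$
\Delta_n=o(\sqrt n\,H^{-t}K^{-s})+O_{\mathbb P}(N^{k-t}K^{t-s})+o_{\mathbb P}(K^{k-s}).
$$

*If $s\ge t$, then*

$$
\Delta_n=o(\sqrt n\,H^{-2t})+O_{\mathbb P}(N^{k-t})+O_{\mathbb P}(H^{k-t}).
$$

*Proof.* The last term of (7) is $o(\sqrt n\,H^{-t-\sigma})$, which accounts for the first term in each display. The other term of (7) is $o_{\mathbb P}(M^{k-\sigma})$, because $M\to\infty$.

If $s\ge t$, use $M^{k-t}\le N^{k-t}+H^{k-t}$. If $s<t$ and $K\le M$, use $M^{k-s}\le K^{k-s}$. If $s<t$ and $K>M$, then $M=N$, so $M^{k-s}\le N^{k-t}K^{t-s}$. ∎

The bounds in Theorem 2 of [7] consist of these terms together with three further ones, namely

$$
\begin{aligned}
&o_{\mathbb P}(N^{1/2}K^{-s})+O(H^{k-t}K^{t-s})+o(\sqrt n\,H^{-2t}K^{t-s})&&\text{if }s<t,\\
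&o_{\mathbb P}(N^{1/2}K^{-s})+o(\sqrt n\,H^{-t}K^{-s})+o_{\mathbb P}(K^{k-s})&&\text{if }s\ge t.
\end{aligned}
$$

Corollary 1 shows that the further terms can be taken to be zero. Together with the last assertion of Theorem 2, it therefore contains that theorem in full.

If $H\sim N$ or $H=\infty$, then (6) and (7) give

$$
\|\hat p_n-p_0\|_0=O_{\mathbb P}\bigl(n^{-t/(2t+1)}\bigr),\qquad
\Delta_n=O_{\mathbb P}\bigl(n^{(1/2-\sigma)/(2t+1)}\bigr),
$$

which is the plug-in property. Corollary 2 of [7] has the second bound with any $k>1/2$ in place of $1/2$.

## 4. Proofs for Sieved MLEs

This section proves Theorem 2. We write $A\lesssim B$ if $A\le CB$ for a constant depending only on $s,t,\zeta,D,p_0$ and $\sup_{f\in\mathcal F}\|f\|_s$. Put $\varepsilon=\sqrt{M/n}$. The definition of $M$ and (3) give

$$
\varepsilon\le M^{-t},\ \text{ with equality if }M=N,\qquad\text{and}\qquad b_n\le DM^{-t}. \tag{8}
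$$

### 4.1. Preliminary Results

The first lemma is standard. We include the proof for completeness.

**Lemma 1.**

1. *If $r>1/2$, then $\|fg\|_r\le C_r'\|f\|_r\|g\|_r$ for all $f,g\in W^r$.*
2. *If $1/2<a<\min(t,1)$, then $\|w/p\|_a\le C\|w\|_a$ for all $p\in\mathcal P$ and $w\in W^a$, where $C$ depends only on $a,\zeta,D$.*

*Proof.* The Fourier coefficients of $fg$ are the convolution of those of $f$ and $g$. Part 1 follows from $\langle j+l\rangle^r\le2^r(\langle j\rangle^r+\langle l\rangle^r)$, Young's inequality for $\ell^1*\ell^2$, and (2).

For Part 2, put $d_hg=g(\cdot+h)-g$. Parseval's identity and a change of variables give

$$
\int_{\mathbb R}\frac{\|d_hg\|_0^2}{|h|^{1+2a}}\,dh=c_a\sum_j|j|^{2a}|Fg(j)|^2,
\qquad c_a=\int_{\mathbb R}\frac{|e^{ih}-1|^2}{|h|^{1+2a}}\,dh\in(0,\infty).
$$

Hence $\|g\|_a^2$ is equivalent to $\|g\|_0^2$ plus the integral on the left. The claim now follows from

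$$
|w/p|\le\zeta^{-1}|w|,\qquad |d_h(w/p)|\le\zeta^{-1}|d_hw|+\zeta^{-2}\|w\|_\infty|d_hp|,
$$

together with (2) and $\|p\|_a\le D$. ∎

The next lemma is the only probabilistic step in the proof of (6) and (7).

**Lemma 2.** *There are random variables $Y_n\ge1$ with $\sup_n\mathbb EY_n^2<\infty$ such that, for every sample, every $p\in\mathcal P$, every $r\ge\sigma$ and every $w\in W^r$,*

$$
|\nu_n(w/p)|\lesssim Y_n\varepsilon\,\bigl(\|w\|_0+M^{-r}\|w\|_r\bigr). \tag{9}
$$

*Proof.* Let $a$ be the midpoint of $1/2$ and $\min(\sigma,1)$, and define

$$
\omega_j=1+(|j|/M)^{2a},\qquad Y_n^2=1+\varepsilon^{-2}\sum_j\frac{|\nu_ne_j|^2}{\omega_j}.
$$

By (4) and $M\ge1$,

$$
\mathbb EY_n^2\le1+\frac1M\sum_j\frac1{\omega_j}\le2+2\int_0^\infty\frac{dx}{1+x^{2a}}<\infty .
$$

The Fourier series of any $g\in W^a$ converges uniformly, so Cauchy–Schwarz gives

$$
|\nu_ng|=\Bigl|\sum_jFg(j)\,\nu_ne_j\Bigr|\le Y_n\varepsilon\,\bigl(\|g\|_0+M^{-a}\|g\|_a\bigr).
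$$

Taking $g=w/p$ and using Part 2 of Lemma 1, we obtain (9) with $a$ in place of $r$. Finally, $M^{-a}\|w\|_a\le\|w\|_0+M^{-r}\|w\|_r$, because $x^{2a}\le1+x^{2r}$ for $x=\langle j\rangle/M$. ∎

### 4.2. The Score and the Rate of Strong Convergence

Fix a sample and a maximizer $\hat p=\hat p_n$. For continuous $w$ define the linear functional

$$
S(w)=(\mathbb P_n-\hat{\mathbb P}_n)(w/\hat p)=\nu_n(w/\hat p)+\int\frac{(p_0-\hat p)\,w}{\hat p}\,d\lambda . \tag{10}
$$

If $\int w\,d\lambda=0$, then $S(w)=\mathbb P_n(w/\hat p)$ is the derivative of the log-likelihood at $\hat p$ in the direction $w$. Since $\mathcal P_H$ is convex and $\hat p$ is a maximizer,

$$
S(p-\hat p)\le0\qquad\text{for every }p\in\mathcal P_H. \tag{11}
$$

**Proposition 1.** *Put $R=Y_n\varepsilon+b_n$. There is a non-random $n_0$ such that, for $n\ge n_0$, we have $\|\hat p-p_0\|_0\lesssim R$ and*

$$
|S(w)|\lesssim R^2\|w\|_t\qquad\text{for every }w\in V_H\text{ with }\int w\,d\lambda=0. \tag{12}
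$$

*Proof.* **Step 1.** Let $q=\pi_Hp_0$ and $d=\hat p-q$. We have $\int q\,d\lambda=1$ and $\|q\|_t\le\|p_0\|_t<D$. By (2), $q$ tends uniformly to $p_0$, whose minimum exceeds $\zeta$.

Using (2) again, there are therefore $\eta>0$ and $n_0$ such that $q\pm w\in\mathcal P_H$ whenever $n\ge n_0$, $w\in V_H$, $\int w\,d\lambda=0$ and $\|w\|_t\le\eta$. For all such $w$, including $w=0$, inequality (11) with $p=q\pm w$ gives

$$
0\le|S(w)|\le S(d). \tag{13}
$$

**Step 2.** We have $M^{-t}\|d\|_t\lesssim\|d\|_0+\varepsilon$. If $M=H$, this follows from (3), since $d=\pi_Md$. If $M=N$, it follows from $\|d\|_t\le2D$ and (8).

Substitute $p_0-\hat p=(p_0-q)-d$ in (10) and apply Lemma 2 with $r=t$:

$$
\begin{aligned}
S(d)+\int\frac{d^2}{\hat p}\,d\lambda
&=\nu_n(d/\hat p)+\int\frac{(p_0-q)\,d}{\hat p}\,d\lambda\\
&\lesssim Y_n\varepsilon\,(\|d\|_0+\varepsilon)+b_n\|d\|_0\ \le\ R\|d\|_0+R^2 .
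\end{aligned} \tag{14}
$$

On the left, $S(d)\ge0$ by (13), and the integral is at least $\|d\|_0^2/(C_tD)$ by (2). Hence $\|d\|_0^2\lesssim R\|d\|_0+R^2$, which means $\|d\|_0\lesssim R$. It follows that $\|\hat p-p_0\|_0\le\|d\|_0+b_n\lesssim R$.

Returning to (14), we also get $S(d)\lesssim R^2$. Now (12) follows from (13) by homogeneity. ∎

### 4.3. Proof of Theorem 2

Inequality (6) is the first assertion of Proposition 1. To prove (7), take $f\in\mathcal F$ and put

$$
u=(f-\hat{\mathbb P}_nf)\,\hat p .
$$

Then $\int u\,d\lambda=0$, and $\|u\|_\sigma\lesssim1$ by (2) and Part 1 of Lemma 1. By the definition of $S$,

$$
(\mathbb P_n-\hat{\mathbb P}_n)f=S(u)=S(\pi_Mu)+S(u-\pi_Mu).
$$

The function $\pi_Mu$ lies in $V_H$ and has integral zero. So (12) and (3) give

$$
|S(\pi_Mu)|\lesssim R^2M^{t-\sigma}.
$$

The remainder $v=u-\pi_Mu$ satisfies $\|v\|_0\lesssim M^{-\sigma}$ and $\|v\|_\sigma\lesssim1$. So (10), Lemma 2 with $r=\sigma$, and (6) give

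$$
|S(v)|\lesssim Y_n\varepsilon M^{-\sigma}+\|\hat p-p_0\|_0\|v\|_0\lesssim RM^{-\sigma}.
$$

Both bounds are uniform in $f\in\mathcal F$. By (8), $R^2M^t\le2Y_n^2\varepsilon+2Db_n$, and therefore

$$
\|\hat{\mathbb P}_n-\mathbb P_n\|_{\mathcal F}\lesssim M^{-\sigma}(R^2M^t+R)\lesssim M^{-\sigma}\bigl(Y_n^2\varepsilon+b_n\bigr).
$$

If $M=H$, multiplying by $\sqrt n$ gives (7). If $M=N$, then $b_n\le D\varepsilon$ by (8), so the term $b_n$ can be dropped and (7) follows again.

Finally, $\Delta_n=o_{\mathbb P}(1)$ implies the UCLT by (5) and Slutsky's lemma. When $H^{-t-\sigma}=O(n^{-1/2})$, this hypothesis follows from (7), since $M\to\infty$, $\sigma>1/2$ and $b_n=o(H^{-t})$. ∎

**Remark.** We truncate *after* multiplying by the density, because multiplication does not preserve $V_H$. Step 2 in the proof of Lemma 4 of [7] treats $(f-\mathbb Pf)p_0$ as an element of $V_H$ for $f\in V_H$, which is not true in general. The argument above does not need that step, and confirms the theorem as stated there.
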